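\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}

\begin{document}

\title{\LARGE Sterile mosquito releases driven by the female population: the exact gain for exponential stabilization of the complete model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the four-compartment model of the sterile insect technique, assuming that the wild population is viable and that sterile males die faster than wild males. Let $F$ be the density of fertilized females. For every $\lambda>0$ smaller than the exit rates of the three wild compartments, we find an explicit gain $\kappa_*(\lambda)$ such that the release rate $u=\kappa F$ globally stabilizes extinction with exponential rate $\lambda$ if and only if $\kappa\geq\kappa_*(\lambda)$. No control bounded by a smaller multiple of $F$ achieves this rate. The same rate is obtained by a bounded feedback of $F$, for any bound above the critical constant release rate. We also prove that the backstepping law designed by Cristofaro and Rossi for a reduced model globally stabilizes the complete model, under their assumptions, provided that one of two design parameters is large enough.
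\end{abstract}

\section{Introduction}
The sterile insect technique reduces a mosquito population by releasing males whose matings give no viable offspring. A constant release rate above a critical value $U^*$ eliminates the wild population \cite{strugarek,almeida,abac}, but the releases never decrease. A feedback law adapts them to the remaining population, and it should do so using few measurements and a small gain.

Cristofaro and Rossi \cite{cr} constructed a non-negative backstepping feedback of the fertilized females $F$ and the sterile males $M_s$. They proved global exponential stabilization for a reduced planar model, in which the aquatic phase $E$ and the wild males $M$ are at equilibrium. For the complete model they gave simulations and left the proof open. Other laws are known to stabilize the complete model. Agbo Bidi, Almeida and Coron \cite{abac} obtained global exponential stability with a backstepping feedback of $(E,M,M_s)$; they also treated linear feedbacks of $M$ or of $M+M_s$ on invariant subsets of the state space. Agbo Bidi \cite{ablinear} proved global results for linear feedbacks of $(E,M)$ and of $(E,M+M_s)$. Bliman \cite{bliman} proposed robust state feedbacks and a dynamic output feedback based on an interval observer. See also \cite{bcdv,abobserver} for impulsive and observer-based designs on related models, and \cite{rl,join} for output feedbacks tested numerically. The global results of \cite{abac,ablinear,bliman} steer the ratio $M_s/M$ above a critical value. They need $E$ and the male densities, measured or reconstructed, and they bound the decay rate only from below.

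In this paper we show that a static linear feedback of $F$ alone is enough for the complete model, and we determine exactly which gain gives which decay rate (Theorem~\ref{th:main}). The gain is minimal among all control strategies bounded by a multiple of $F$, including nonlinear and history-dependent ones. We only assume that the basic offspring number exceeds one and that sterile males die faster than wild males. The proof uses an integral inequality of entropy type in place of a pointwise bound on $M_s/M$.

Two consequences are derived. First, the same rates are obtained with feedbacks of $F$ bounded by any $U>U^*$, and this range of $U$ is optimal (Theorem~\ref{th:bounded}). Second, the controller of \cite{cr}, without modification, globally exponentially stabilizes the complete model under an explicit largeness condition on its design parameters (Theorem~\ref{th:cr}). For the particular tuning simulated in \cite{cr} we prove only local exponential stability.

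Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} contains the results and their proofs. The thresholds are evaluated in Section~\ref{sec:num}, and Section~\ref{sec:concl} discusses what remains open.

\section{The mosquito population model}\label{sec:model}
We use the complete model of \cite{cr,almeida,abac}, which comes from \cite{strugarek}:
\begin{equation}\label{eq:model}
\begin{aligned}
\dot E&=\beta_EF\Big(1-\frac Ek\Big)-aE, &\qquad \dot M&=bE-\delta_MM,\\
\dot F&=cE\,\frac{M}{M+\gamma_sM_s}-\delta_FF, & \dot M_s&=u-\delta_sM_s .
\end{aligned}
\end{equation}
All parameters are positive:
\begin{itemize}
\item $\beta_E$ is the egg-laying rate and $k$ the capacity of the breeding sites;
\item $a=\nu_E+\delta_E$, $b=(1-\nu)\nu_E$ and $c=\nu\nu_E$, where $\nu_E$ is the emergence rate and $\nu\in(0,1)$ the proportion of females;
\item $\delta_E,\delta_M,\delta_F,\delta_s$ are mortality rates;
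\item $\gamma_s$ is the mating competitiveness of sterile males.
\end{itemize}
The release rate $u$ is non-negative and locally integrable. The following assumption holds throughout.

\begin{ass}\label{ass}
One has $\delta_s>\delta_M$ and $R_0:=\dfrac{\beta_Ec}{a\delta_F}>1$.
\end{ass}

The further condition $\delta_s>\delta_F$ of \cite{cr} will be used only when we discuss the reduced model and the controller of that paper. We write
$$X=(E,M,F,M_s),\qquad W=E+M+F,\qquad |X|=W+M_s .$$
A solution is a non-negative, locally absolutely continuous function satisfying \eqref{eq:model} almost everywhere. When $M=M_s=0$, the quotient in \eqref{eq:model} may take any value in $[0,1]$, so that the Filippov solutions used in \cite{abac} are included. Our feedbacks are non-negative, locally Lipschitz and of at most linear growth. Solutions therefore exist for all $t\geq0$, and they are unique if $M(0)+M_s(0)>0$. All our estimates hold for every solution.

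Set
$$F_0:=\frac{ka}{\beta_E},\qquad P_0:=\frac{b\beta_E}{\gamma_sa\delta_M},\qquad \bar F:=(R_0-1)F_0 .$$
If $M_s$ is frozen at a value $S\geq0$, the nonzero equilibria of the first three equations are given by
\begin{equation}\label{eq:equil}
E=\frac{kF}{F+F_0},\qquad M=\frac{bE}{\delta_M},\qquad S=\Gamma(F):=\frac{P_0F_0F(\bar F-F)}{(F+F_0)^2},\qquad F>0.
\end{equation}
For $S=0$ this is the persistence equilibrium, with $F=\bar F$. The critical constant release rate is
$$U^*:=\delta_s\max_{[0,\bar F]}\Gamma=\delta_sP_0F_0\frac{(R_0-1)^2}{4R_0}.$$
The next facts are known in substance, see \cite{almeida} and \cite[Section 2]{abac}. We include a proof because we need them uniformly in the initial datum.

\begin{prop}\label{prop:known}
Let $B>0$.
\begin{enumerate}[i)]
\item For every $F_*>\bar F$ there is $T$ such that, for any control, $W(0)\leq B$ implies $F(t)\leq F_*$ for all $t\geq T$.
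\item For every $U>U^*$ and $\varphi>0$ there is $T$ such that, if $W(0)\leq B$ and $u\geq U$ on $[0,T]$, then $F(T)<\varphi$.
\item If $u\leq U^*$, the solution starting at the persistence equilibrium satisfies $\inf_{t\geq0}F(t)>0$.
\end{enumerate}
\end{prop}
\begin{proof}
On $\{E\leq k\}$ the system for $(E,M,F)$ is cooperative, and its right-hand side is non-increasing in $M_s$. Hence the comparison principle applies \cite[Chapter 3]{smith}. Take $S=0$ in case i), and $S\in(U^*/\delta_s,U/\delta_s)$ in case ii). Note that $\dot E\leq-aE$ when $E\geq k$. Thus, after a time independent of the solution, we have $M_s\geq S$ and $(E,M,F)\leq(k,B',B')$, where $B'\geq\max\{bk/\delta_M,ck/\delta_F\}$ depends only on $B$. The frozen vector field is non-positive at $(k,B',B')$, so the frozen solution starting there decreases to an equilibrium. By \eqref{eq:equil}, this equilibrium has $F\leq\bar F$ in case i) and is zero in case ii). Comparison gives both claims.

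In case iii), $M_s\leq S:=U^*/\delta_s$. For this $S$, \eqref{eq:equil} gives a positive equilibrium below the persistence equilibrium, and the solution stays above it.
\end{proof}

\section{Feedback control from the female population}\label{sec:control}
We use the notion of stabilization of \cite{cr}, written for the complete state. Since \cite{cr} works with squared norms, our rate $\lambda$ corresponds to $2\lambda$ there.

\begin{deff}
A non-negative, locally Lipschitz feedback globally exponentially stabilizes \eqref{eq:model} with rate $\lambda>0$ if there is $C$ such that every closed-loop solution satisfies
\begin{equation}\label{eq:ges}
|X(t)|\leq Ce^{-\lambda t}|X(0)|\qquad\forall t\geq0 .
\end{equation}
\end{deff}

As observed in \cite[Remark 2]{bliman}, no control can give a rate larger than
$$\lambda_\infty:=\min\{a,\delta_M,\delta_F\}.$$
For $\lambda\in[0,\lambda_\infty)$ we define
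\begin{equation}\label{eq:gain}
\kappa_*(\lambda):=\frac{b\beta_E(\delta_s-\lambda)}{\gamma_s(a-\lambda)(\delta_M-\lambda)}
\left(\frac{\beta_Ec}{(a-\lambda)(\delta_F-\lambda)}-1\right).
\end{equation}
This function does not depend on $k$. By Assumption~\ref{ass}, it increases continuously and strictly from $\kappa_*(0)=\delta_sP_0(R_0-1)$ to $+\infty$.

The meaning of \eqref{eq:gain} appears after a change of variables. Put
\begin{gather*}
\alpha=a-\lambda,\qquad \mu=\delta_M-\lambda,\qquad \delta=\delta_F-\lambda,\qquad \sigma=\delta_s-\lambda,\\
R=\frac{\beta_Ec}{\alpha\delta}>1,\qquad p=\frac1R,\qquad q=1-p,
\end{gather*}
so that $\sigma>\mu$, and let
\begin{equation}\label{eq:scale}
(\tilde E,\tilde M,\tilde F,\tilde S):=e^{\lambda t}\Big(\frac{\alpha}{\beta_E}E,\ \frac{\alpha\mu}{b\beta_E}M,\ F,\ \frac{\sigma}{\kappa_*(\lambda)}M_s\Big).
\end{equation}
Whenever $u\geq\kappa_*(\lambda)F$, system \eqref{eq:model} gives
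\begin{equation}\label{eq:ineq}
\begin{aligned}
\tilde E'&\leq\alpha(\tilde F-\tilde E), &\qquad \tilde M'&\leq\mu(\tilde E-\tilde M),\\
\tilde F'&\leq\delta\Big(\frac{\tilde E\tilde M}{p\tilde M+q\tilde S}-\tilde F\Big), & \tilde S'&\geq\sigma(\tilde F-\tilde S).
\end{aligned}
\end{equation}
With equalities, every positive multiple of $(1,1,1,1)$ is an equilibrium. We have to prove that the wild components stay bounded in this critical situation.

For $\ell>0$, consider the averaging operator
$$L_\ell f(t):=\ell\int_0^\infty e^{-\ell s}f(t-s)\,ds,\qquad (L_\ell f)'=\ell(f-L_\ell f).$$
These operators commute. Given a locally bounded, measurable $x:\mathbb R\to[0,\infty)$ with $x=1$ on $(-\infty,0)$, we define the positive functions
\begin{equation}\label{eq:filters}
z=L_\alpha x,\qquad m=L_\mu z,\qquad y=L_\sigma x,\qquad w=L_\sigma z=L_\alpha y .
\end{equation}
The functions $x,z,m,y$ will be compared with $\tilde F,\tilde E,\tilde M,\tilde S$, respectively.

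We need two identities. The first is
\begin{equation}\label{eq:zyw}
z=\theta y+(1-\theta)w,\qquad \theta:=\alpha/\sigma .
\end{equation}
Indeed, the difference $f$ of the two sides solves $f'=-\sigma f$ and vanishes for $t\leq0$. For the second, write $h*f(t)=\int_0^\infty h(s)f(t-s)\,ds$. Then $m=h*x$, where
\begin{equation}\label{eq:h}
h(s)=\alpha\mu\int_0^se^{-\alpha(s-\tau)}e^{-\mu\tau}d\tau\ \geq\ \alpha e^{-\alpha s}(1-e^{-\mu s}).
\end{equation}
Since $x=y+y'/\sigma$ and $h(0)=0$, an integration by parts gives $m=K*y$ with $K=h+h'/\sigma$. From $h'+\alpha h=\alpha\mu e^{-\mu s}$ we get
\begin{equation}\label{eq:K}
\int_0^\infty K=1,\qquad K(0)=\frac{\alpha\mu}{\sigma},\qquad K'+\alpha K=\alpha\mu\Big(1-\frac\mu\sigma\Big)e^{-\mu s}.
\end{equation}
The following inequality is the main tool of the paper.

\begin{lemma}\label{lem:key}
Let $\alpha>0$ and $\sigma>\mu>0$. Let $x$ be as above and continuous, and set $D:=(x-z)^2/z$. Then
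\begin{equation}\label{eq:key}
\int_0^Tm\,\frac{y'}{y}\,dt\leq y(T)-1+\sigma\int_0^TD\,dt\qquad\forall T\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Case $\sigma\leq\alpha+\mu$.} By \eqref{eq:K}, $K'(0)=\alpha\mu(\sigma-\alpha-\mu)/\sigma\leq0$ and $(e^{\alpha s}K')'\leq0$. Hence $K'\leq0$, and $K\geq0$ because $K$ vanishes at infinity. We use the classical convexity computation for non-increasing kernels, see e.g.\ \cite[Section 2.2]{kz}. Let
$$Z(t):=\int_0^\infty K(s)\,y(t-s)\log\frac{y(t-s)}{y(t)}\,ds=\big(K*(y\log y)-m\log y\big)(t).$$
Then $Z(0)=0$, and $Z\geq m-y$ because $\xi\log\xi\geq\xi-1$. We apply the formula
$$(K*f)'(t)=\int_0^\infty|K'(s)|\,\big(f(t)-f(t-s)\big)\,ds$$
to $f=y\log y$ and to $f=y$, and find
\begin{align*}
Z'+m\frac{y'}y&=\int_0^\infty|K'(s)|\,y(t-s)\log\frac{y(t)}{y(t-s)}\,ds\\
&\leq\int_0^\infty|K'(s)|\,\big(y(t)-y(t-s)\big)\,ds=m' .
\end{align*}
So the left-hand side of \eqref{eq:key} is at most $m(T)-1-Z(T)\leq y(T)-1$.

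\smallskip
\emph{Case $\sigma>\alpha+\mu$.} Since $m'=\mu(z-m)$, we have
$$m\frac{y'}y=\Big(m\log\frac ym+m\Big)'+\mu(z-m)\log\frac my,\qquad m\log\frac ym+m\leq y .$$
Set $j:=\mu/(\sigma-\alpha)\in(0,1)$. It is enough to prove the two estimates
\begin{equation}\label{eq:two}
j(z-m)\log\frac my\leq\frac{(y-z)^2}{z},\qquad\quad \int_0^T\frac{(y-z)^2}{z}\,dt\leq\int_0^TD\,dt .
\end{equation}
We start with the second one. Here $\theta<1$, and \eqref{eq:zyw} gives $y-z=(1-\theta)(y-w)$ and $z\geq(1-\theta)w$. By the Cauchy--Schwarz inequality,
$$\frac{(y-z)^2}{z}\leq\frac{(y-w)^2}{w}=\frac{(L_\sigma(x-z))^2}{L_\sigma z}\leq L_\sigma D .$$
Moreover $\int_0^TL_\sigma D\leq\int_0^TD$, since $D=0$ for $t\leq0$.

In the first estimate, the left-hand side is non-positive unless $m$ lies strictly between $y$ and $z$. Assume that it does. If $y\geq z/4$, then
$$(z-m)\log\frac my\leq\frac{|z-m|\,|m-y|}{\min\{y,z\}}\leq\frac{(z-y)^2}{4\min\{y,z\}}\leq\frac{(z-y)^2}{z}.$$
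If instead $\xi:=y/z<1/4$, then $y<m<z$. Note that $\alpha+\mu=j\sigma+(1-j)\alpha$. Thus \eqref{eq:h} and H\"older's inequality give
$$z-m\leq\alpha\int_0^\infty e^{-(\alpha+\mu)s}x(t-s)\,ds\leq\alpha\Big(\frac y\sigma\Big)^j\Big(\frac z\alpha\Big)^{1-j}\leq z\,\xi^j .$$
Therefore
$$j(z-m)\log\frac my\leq z\,\xi^j\log\frac1{\xi^j}\leq\frac ze\leq\frac9{16}z\leq z(1-\xi)^2 ,$$
which completes the proof of \eqref{eq:two}.
\end{proof}

We can now show that the gain $\kappa_*(\lambda)$ is sufficient.

\begin{prop}\label{prop:upper}
Let $\lambda\in[0,\lambda_\infty)$. There is $C_\lambda\geq1$, independent of $k$ and of the control, such that every solution with $u\geq\kappa_*(\lambda)F$ on $[t_0,t_1]$ satisfies
$$W(t)\leq C_\lambda e^{-\lambda(t-t_0)}W(t_0)\qquad\forall t\in[t_0,t_1].$$
\end{prop}
\begin{proof}
Take $t_0=0$. We only use the inequalities \eqref{eq:ineq}, which are homogeneous. It is thus enough to bound $\tilde E,\tilde M,\tilde F$ by a fixed constant when their initial values are at most $1$. Define
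$$x(t):=\tilde F(t)+(1-\tilde F(0))e^{-\delta t}\quad\text{on }[0,t_1].$$
Extend $x$ by $1$ for $t<0$ and by $x(t_1)$ for $t>t_1$, and define $z,m,y$ by \eqref{eq:filters}. Let $\zeta:=L_\sigma(\min\{1,e^{-\delta t}\})$. This function is positive and non-increasing, with $\zeta(0)=1$ and $\int_0^\infty\zeta=1/\delta+1/\sigma$. Scalar comparison in \eqref{eq:ineq} gives
$$\tilde F\leq x,\qquad \tilde E\leq z,\qquad \tilde M\leq m,\qquad \tilde S\geq y-\zeta\qquad\text{on }[0,t_1].$$
By the convexity of $\xi\mapsto1/\xi$, it follows that
\begin{align*}
\frac{\tilde M}{p\tilde M+q\tilde S}\leq\frac{m}{pm+q\tilde S}
&=\frac{m}{pm+qy}+\frac{m}{pm+q\tilde S}\cdot\frac{q(y-\tilde S)}{pm+qy}\\
&\leq p+q\frac my+R\frac\zeta y .
\end{align*}
This also holds when $\tilde M=\tilde S=0$, since the first quotient is then at most $R$. Hence
\begin{equation}\label{eq:x}
x'\leq\delta z\Big(p+q\frac my+R\frac\zeta y\Big)-\delta x .
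\end{equation}
Consider the function
$$\mathcal V:=\frac1{2\delta}\Big(\frac{x^2}{z}+z\Big)+\frac z\alpha\ \geq\ \frac x\delta .$$
From \eqref{eq:x} and $z'=\alpha(x-z)$ we obtain
\begin{equation}\label{eq:V}
\begin{aligned}
\mathcal V'&=\frac{xx'}{\delta z}-\frac{\alpha(x-z)^2(x+z)}{2\delta z^2}+x-z\\
&\leq q\Big(\frac{mx}y-x\Big)-D+R\,\zeta\frac xy .
\end{aligned}
\end{equation}
We estimate the integrals of the first and last terms. Let $Q:=z/\alpha+m/\mu-y/\sigma$. Then $Q(0)>0$ and $Q'+\sigma Q=\sigma z/\alpha+(\sigma/\mu-1)m\geq0$, so $Q\geq0$. Since
$$\frac{mx}y-x=\frac{m\,y'}{\sigma y}-\Big(\frac z\alpha+\frac m\mu\Big)',$$
Lemma~\ref{lem:key} yields, for $T\leq t_1$,
$$\int_0^T\Big(\frac{mx}y-x\Big)dt\leq Q(0)-Q(T)+\int_0^TD\,dt\leq Q(0)+\int_0^TD\,dt .$$
Next let $\Lambda:=\sup x\in[1,\infty)$, so that $z,m,y\leq\Lambda$. We use $x/y=1+(\log y)'/\sigma$ and integrate by parts:
\begin{align*}
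\int_0^T\zeta\frac xy\,dt&=\int_0^T\zeta\,dt+\frac1\sigma\Big(\zeta(T)\log y(T)+\int_0^T|\zeta'|\log y\,dt\Big)\\
&\leq\frac1\delta+\frac1\sigma+\frac{\log\Lambda}\sigma .
\end{align*}
Now integrate \eqref{eq:V}. The term $\int_0^TD$ has coefficient $q-1<0$ and can be dropped. Taking the supremum over $T\in[0,t_1]$, we get
$$\frac\Lambda\delta\leq\mathcal V(0)+Q(0)+R\Big(\frac1\delta+\frac1\sigma+\frac{\log\Lambda}{\sigma}\Big).$$
The numbers $\mathcal V(0)$ and $Q(0)$ depend only on $\alpha,\mu,\delta,\sigma$. Hence $\Lambda$ is bounded in terms of these parameters and $R$. As $\tilde E,\tilde M,\tilde F\leq\Lambda$, the proof is complete.
\end{proof}

With a smaller gain, the decay fails along every trajectory that starts with some fertilized females.

\begin{prop}\label{prop:lower}
Let $\lambda\in[0,\lambda_\infty)$ and $0\leq\kappa<\kappa_*(\lambda)$. Every solution such that $F(0)>0$, and $u(t)\leq\kappa F(t)$ for all large $t$, satisfies
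$$\limsup_{t\to\infty}e^{\lambda t}W(t)>0 .$$
\end{prop}
\begin{proof}
The components $E,M,F$ are positive for $t>0$. Suppose that $e^{\lambda t}W(t)\to0$. Choose $\beta<\beta_E$ so close to $\beta_E$ that $R>1$ and $\kappa_*(\lambda)>\kappa$ still hold when $\beta_E$ is replaced by $\beta$. In this proof, $R,p,q,\kappa_*$ and \eqref{eq:scale} are computed with $\beta$. After a time shift, we have $\beta_E(1-E/k)\geq\beta$ and $u\leq\kappa_*(\lambda)F$ for all $t\geq0$. Then all four inequalities in \eqref{eq:ineq} are reversed. By homogeneity we may assume that $\tilde E(0),\tilde M(0)\geq1$.

Let $x=\tilde F$ for $t\geq0$ and $x=1$ for $t<0$. With the notation \eqref{eq:filters}, comparison gives
$$\tilde E\geq z,\qquad \tilde M\geq m\geq e^{-\mu t},\qquad \tilde S\leq y+\tilde S(0)e^{-\sigma t}.$$
Using $\xi-1\geq\log\xi$, we deduce that
\begin{equation}\label{eq:logx}
\frac{(\log x)'}\delta\geq-G-R\tilde S(0)e^{-(\sigma-\mu)t},\qquad G:=\log\frac xz+\log\Big(p+q\frac ym\Big).
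\end{equation}
We claim that
\begin{equation}\label{eq:claim}
G\leq\sum_id_i(\log f_i)',
\end{equation}
with constants $d_i\geq0$ and functions $f_i\in\{z,m,y,w,L_\mu y\}$. Since $\sigma>\mu$, \eqref{eq:logx} and \eqref{eq:claim} imply that $\delta^{-1}\log x+\sum_id_i\log f_i$ is bounded from below. This is a contradiction, because $x\to0$ and hence every $f_i\to0$.

To prove \eqref{eq:claim} we use repeatedly that $f/L_\ell f-1=(\log L_\ell f)'/\ell$.

\smallskip
\emph{Case $\alpha\geq\sigma$.} Here $\alpha>\mu$, and \eqref{eq:K} shows that $K(s)=\omega\alpha e^{-\alpha s}+(1-\omega)\mu e^{-\mu s}$ with $\omega\alpha+(1-\omega)\mu=\alpha\mu/\sigma\in[\mu,\alpha]$. Thus $\omega\in[0,1]$ and $m=\omega w+(1-\omega)L_\mu y$. By convexity,
\begin{align*}
G&\leq\Big(\frac xz-1\Big)+q\Big(\frac ym-1\Big)\\
&\leq\Big(\frac xz-1\Big)+q\omega\Big(\frac yw-1\Big)+q(1-\omega)\Big(\frac y{L_\mu y}-1\Big),
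\end{align*}
which has the form \eqref{eq:claim}.

\smallskip
\emph{Case $\alpha<\sigma$.} We first check that
\begin{equation}\label{eq:elem}
\log\xi+\log(p+q\xi v)\leq(1+q)(\xi-1)+q(v-1)\qquad\forall\xi,v>0 .
\end{equation}
The left-hand side minus the right-hand side increases in $\xi\in(0,p]$, because $1/p>1+q$. So we may assume $\xi\geq p$. Since $\log(p+q\xi v)\leq\log\xi+p/\xi+qv-1$, this difference is at most
$$f(\xi):=2\log\xi+\frac p\xi-p-(1+q)(\xi-1).$$
We have $f(1)=0$ and $f'(\xi)=-(\xi-1)((1+q)\xi-p)/\xi^2$. Hence $f\leq0$ on $[p,\infty)$, which proves \eqref{eq:elem}.

Take $\xi=y/z$ and $v=z/m$. By \eqref{eq:zyw} and convexity, $\xi\leq\theta+(1-\theta)y/w$. Therefore
\begin{align*}
G&=\log\frac xy+\log\xi+\log(p+q\xi v)\\
&\leq\Big(\frac xy-1\Big)+(1+q)(1-\theta)\Big(\frac yw-1\Big)+q\Big(\frac zm-1\Big),
\end{align*}
which again has the form \eqref{eq:claim}.
\end{proof}

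The two propositions give our main result.

\begin{theo}\label{th:main}
Suppose that Assumption~\ref{ass} holds. Let $\lambda\in(0,\lambda_\infty)$ and $\kappa\geq0$.
\begin{enumerate}[i)]
\item If $\kappa\geq\kappa_*(\lambda)$, the feedback $u=\kappa F$ globally exponentially stabilizes the complete model \eqref{eq:model} with rate $\lambda$.
\item If $\kappa<\kappa_*(\lambda)$, then $e^{\lambda t}W(t)$ is unbounded for every solution with $F(0)>0$ whose control satisfies $u(t)\leq\kappa F(t)$ for all large $t$.
\end{enumerate}
In particular, $u=\kappa F$ is globally exponentially stabilizing if and only if $\kappa>\kappa_*(0)$. Its best rate is then the unique solution $\lambda$ of $\kappa_*(\lambda)=\kappa$.
\end{theo}
\begin{proof}
In case i), Proposition~\ref{prop:upper} bounds $W$, and the last equation of \eqref{eq:model} gives
$$M_s(t)\leq e^{-\delta_st}M_s(0)+\frac{\kappa C_\lambda}{\delta_s-\lambda}e^{-\lambda t}W(0).$$
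In case ii), choose $\lambda'\in(0,\lambda)$ with $\kappa<\kappa_*(\lambda')$ and apply Proposition~\ref{prop:lower} with $\lambda'$. The last statements follow because $\kappa_*$ is an increasing bijection from $[0,\lambda_\infty)$ onto $[\kappa_*(0),\infty)$.
\end{proof}

\begin{remark}\label{rem:robust}
As in \cite{bliman}, one-sided conditions give robustness. The proof of Proposition~\ref{prop:upper} uses only \eqref{eq:ineq}. Its conclusion therefore holds, with the same constant, for time-dependent positive coefficients such that $\beta_E,b,c,\delta_s$ stay below, and $a,\delta_M,\delta_F,\gamma_s$ stay above, the values used in \eqref{eq:gain}. It also holds if the feedback uses any upper estimate of $F$, such as the total density of females.
\end{remark}

\begin{remark}
The reduced model of \cite{cr} is $\dot F=g(F,M_s)-\delta_FF$, $\dot M_s=u-\delta_sM_s$, where
\begin{equation}\label{eq:g}
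g(F,M_s)=\frac{\delta_FR_0}{P_0}\,\frac{P(F)^2}{P(F)+M_s},\qquad P(F):=\frac{P_0F_0F}{F+F_0}\leq P_0F ,
\end{equation}
and $g(0,0)=0$. If $\delta_s>\delta_F$, a linear feedback also stabilizes this model, with any rate $\lambda\in(0,\delta_F)$. Indeed, keep $\delta,\sigma$ as above, define $p,q$ from $R=\delta_FR_0/\delta$, and take $u=\sigma P_0(R-1)F$. For $F>0$, put $\xi=M_s/(P_0(R-1)F)$. Then
$$\frac{\dot F}F+\lambda\leq\frac{\delta q(1-\xi)}{p+q\xi},\qquad \dot\xi\geq(1-\xi)\Big(\sigma-\frac{\delta q\xi}{p+q\xi}\Big).$$
Hence $1-\xi\leq e^{-(\delta_s-\delta_F)t}$, and $F(t)\leq e^{\delta_FR_0/(\delta_s-\delta_F)}e^{-\lambda t}F(0)$. The bound on $M_s$ follows as before.
\end{remark}

We next turn to feedbacks that dominate $\kappa_*(\lambda)F$ only for $F$ in a bounded interval. Fix $\lambda\in(0,\lambda_\infty)$ and consider the conditions
\begin{equation}\label{eq:sector}
u\geq\kappa_*(\lambda)F\ \text{ when }F\leq F_*,\qquad\quad 0\leq u\leq AF+(\delta_s-\eta)M_s,
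\end{equation}
where $F_*,A>0$ and $\eta\in(\lambda,\delta_s]$. For any control we have $E(t)\leq k+E(0)e^{-at}$, and hence $W(t)\leq C(1+e^{-\lambda t}W(0))$. Under the second condition in \eqref{eq:sector} it follows that
\begin{equation}\label{eq:absorb}
|X(t)|\leq B\big(1+e^{-\lambda t}|X(0)|\big)\qquad\forall t\geq0 ,
\end{equation}
with $B$ independent of the solution. If $u\leq U$, one can choose $B$ depending only on $U$, $\lambda$ and the model.

\begin{lemma}\label{lem:global}
Consider a locally Lipschitz feedback satisfying \eqref{eq:sector}. Let $B$ be as in \eqref{eq:absorb}, and let $r:=F_*/(2C_\lambda)$.
\begin{enumerate}[i)]
\item The estimate \eqref{eq:ges} holds, with a common constant, for all solutions with $W(0)\leq r$.
\item Suppose there is $T$ such that every solution with $\sup_{t\geq0}|X(t)|\leq2B$ satisfies $W\leq r$ at some time in $[0,T]$. Then the feedback globally exponentially stabilizes \eqref{eq:model} with rate $\lambda$.
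\end{enumerate}
\end{lemma}
\begin{proof}
i) As long as $F\leq F_*$, Proposition~\ref{prop:upper} gives $W(t)\leq C_\lambda e^{-\lambda t}W(0)\leq F_*/2$. By continuity this holds for all $t\geq0$. The bound on $M_s$ follows from $\dot M_s\leq AF-\eta M_s$ and $\eta>\lambda$.

ii) By i), we may assume $|X(0)|>r$. Set $t_0:=\lambda^{-1}\log\max\{1,|X(0)|\}$. By \eqref{eq:absorb}, $|X|\leq2B$ on $[t_0,\infty)$, so $W(t_1)\leq r$ for some $t_1\leq t_0+T$. For $t\leq t_1$, \eqref{eq:absorb} gives
$$e^{\lambda t}|X(t)|\leq B\big(e^{\lambda T}\max\{1,1/r\}+1\big)|X(0)| .$$
For $t\geq t_1$ we apply i) from time $t_1$.
\end{proof}

Our first application shows that limiting the release rate costs nothing in terms of $\lambda$, as long as elimination remains possible.

\begin{theo}\label{th:bounded}
Suppose that Assumption~\ref{ass} holds. Let $\lambda\in(0,\lambda_\infty)$ and $U>U^*$. There is $\varphi\in(0,U/\kappa_*(\lambda))$ such that $u=\psi(F)$ globally exponentially stabilizes \eqref{eq:model} with rate $\lambda$, for every Lipschitz function $\psi:[0,\infty)\to[0,U]$ satisfying
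$$\psi(0)=0,\qquad \psi(F)\geq\kappa_*(\lambda)F\ \text{ for }F\leq\varphi,\qquad \psi(F)=U\ \text{ for }F\geq\varphi .$$
This includes $u=\min\{\kappa F,U\}$ for all $\kappa\geq U/\varphi$. Conversely, no control with values in $[0,U^*]$ drives the persistence equilibrium to extinction.
\end{theo}
\begin{proof}
The last statement is Proposition~\ref{prop:known}\,iii). For the first one, \eqref{eq:sector} holds with $F_*=U/\kappa_*(\lambda)$ and $\eta=\delta_s$. The constants $r$ and $B$ of Lemma~\ref{lem:global} can be taken independent of $\varphi$ and $\psi$. The same is true of the constants $C$ below. Let $\varphi\leq1$, and consider a solution with $\sup|X|\leq2B$.

If $F\geq\varphi$ on an interval, then $u=U$ there. By Proposition~\ref{prop:known}\,ii), applied from time $2$, there is $T_1$ independent of the solution such that $F(t_0+2)\leq\varphi$ for some $t_0\in[0,T_1]$. Since $\dot F\geq-\delta_FF$, we get $F(t_0)\leq C\varphi$.

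We show that $E(t_0)$ is small too. From $\dot E\geq-(a+2\beta_EB/k)E$ we have $E\geq E(t_0)/C$ on $[t_0,t_0+2]$. Hence $M\geq E(t_0)/C$ on $[t_0+1,t_0+2]$. As $M+\gamma_sM_s\leq C$, the equation for $F$ gives $\varphi\geq F(t_0+2)\geq E(t_0)^2/C$. Thus $(E+F)(t_0)\leq C\sqrt\varphi$.

Fix $T_2>0$ with $2Be^{-\delta_MT_2}\leq r/2$. Since $(E+F)'\leq(\beta_E+c)(E+F)$, we have $E+F\leq C\sqrt\varphi$ on $[t_0,t_0+T_2]$. The equation for $M$ then gives
$$W(t_0+T_2)\leq r/2+C\sqrt\varphi .$$
For small $\varphi$ this is at most $r$, and Lemma~\ref{lem:global}\,ii) applies with $T=T_1+T_2$.
\end{proof}

In Theorem~\ref{th:bounded} one may take $\psi(F)=\kappa_*(\lambda)F$ near $F=0$. By Theorem~\ref{th:main}\,ii), no smaller slope at the origin is compatible with the rate $\lambda$.

Finally we consider the controller of \cite[Theorem 2]{cr}. It requires $\delta_s>\delta_F$, and its design parameters are $\hat F>\bar F$, $\eta\in(\delta_F,\delta_s)$ and $\varrho>0$. In our notation it is
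\begin{equation}\label{eq:cr}
\tilde u^\star=\chi(F)\Big[(\delta_s-\eta)M_s+\eta M_s^*(F)+\frac{\varrho\,\epsilon F^2}{P(F)+M_s}
+\mathrm{cut}_2\big((M_s^*)'(F),\,g-\delta_FF\big)\Big],
\end{equation}
where $g$ and $P$ are given by \eqref{eq:g}, the fraction is $0$ at the origin, and
$$M_s^*(F)=\frac{P_0F_0F(\hat F-F)}{(F+F_0)^2},\qquad \epsilon=\delta_F\frac{F_0+\bar F}{F_0+\hat F}.$$
Here $\mathrm{cut}_2(\xi,v)=0$ if $\xi<0<v$, and $\mathrm{cut}_2(\xi,v)=\xi v$ otherwise. The function $\chi$ is smooth and non-increasing. It equals $1$ on $[0,F_2]$ for some $F_2\in(\bar F,\hat F)$, and it vanishes on $[\hat F,\infty)$. The third term in the bracket is the term $-\varrho\pi$ of \cite{cr}: indeed, \eqref{eq:g} and $g(F,M_s^*(F))=\epsilon F$ give
$$\pi=F\,\frac{g(F,M_s)-g(F,M_s^*(F))}{M_s-M_s^*(F)}=-\frac{\epsilon F^2}{P(F)+M_s}.$$

\begin{theo}\label{th:cr}
Suppose that Assumption~\ref{ass} holds and that $\delta_s>\delta_F$. Apply the feedback \eqref{eq:cr} to the complete model \eqref{eq:model}, and set
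$$\kappa_1:=(\eta-\delta_F)\frac{P_0(\hat F-\bar F)}{R_0^2F_0}
+\max\Big\{0,\ 2\sqrt{\varrho\epsilon(\delta_s-\eta)}-(\delta_s-\eta)P_0\Big\}.$$
\begin{enumerate}[i)]
\item If $\lambda\in(0,\lambda_\infty)$ and $\kappa_1>\kappa_*(\lambda)$, the feedback globally exponentially stabilizes \eqref{eq:model} with rate $\lambda$. For given $\lambda$ and $\eta$, this holds for every $\hat F$ if $\varrho$ is large enough, and for every $\varrho$ if $\hat F$ is large enough.
\item If $\eta+\delta_F(1-1/R_0)>\delta_M$, the extinction equilibrium is locally exponentially stable for all $\hat F>\bar F$ and $\varrho>0$.
\end{enumerate}
\end{theo}
\begin{proof}
On $(0,\hat F]$ the quotient $M_s^*(F)/F$ decreases, so $F(M_s^*)'\leq M_s^*$. The $\mathrm{cut}_2$ term can be negative only if $(M_s^*)'>0$. As $g\geq0$, it is therefore at least $-\delta_FM_s^*$, an observation already used in \cite{cr}. Hence the bracket in \eqref{eq:cr} is at least
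\begin{equation}\label{eq:bracket}
(\eta-\delta_F)M_s^*(F)+(\delta_s-\eta)M_s+\frac{\varrho\epsilon F^2}{P(F)+M_s}\ \geq0\qquad\text{for }F\leq\hat F .
\end{equation}
On the same range, $M_s^*$, $g$ and $F^2/P(F)$ are bounded by multiples of $F$. So the second condition in \eqref{eq:sector} holds, with $\eta>\delta_F\geq\lambda_\infty$.

i) Write $(\delta_s-\eta)M_s=(\delta_s-\eta)(P+M_s)-(\delta_s-\eta)P$. By the inequality of arithmetic and geometric means, the sum of the last two terms in \eqref{eq:bracket} is at least
$$\big(2\sqrt{\varrho\epsilon(\delta_s-\eta)}-(\delta_s-\eta)P_0\big)F,$$
and this sum is also non-negative. Moreover $M_s^*(\bar F)/\bar F=P_0(\hat F-\bar F)/(R_0^2F_0)$. Since $\kappa_1>\kappa_*(\lambda)$ and $M_s^*(F)/F$ is continuous and decreasing, the first condition in \eqref{eq:sector} holds for some $F_*\in(\bar F,F_2]$.

By Proposition~\ref{prop:known}\,i), all solutions with $\sup|X|\leq2B$ satisfy $F\leq F_*$ after a common time $T_1$. Proposition~\ref{prop:upper} then gives $W(t)\leq2BC_\lambda e^{-\lambda(t-T_1)}$ for $t\geq T_1$, and Lemma~\ref{lem:global}\,ii) applies. The last assertion holds because $\kappa_1\to\infty$ as $\varrho\to\infty$ or $\hat F\to\infty$.

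ii) Put $\Theta:=(M_s^*)'(0)=P_0\hat F/F_0$ and $\Theta_*:=P_0(R_0-1)<\Theta$. Let
$$g_0:=\frac{\delta_FR_0P_0F^2}{P_0F+M_s}.$$
The map $P\mapsto P^2/(P+M_s)$ is $1$-Lipschitz, so $g=g_0+O(F^2)$ uniformly in $M_s$. For small $F$ we have $\chi=1$ and $(M_s^*)'>0$, whence
$$\dot M_s\geq-\eta M_s+\Theta\big((\eta-\delta_F)F+g_0\big)-CF^2 .$$
The function $g_0$ is convex in $M_s$. Its tangent at $M_s=\Theta_*F$ gives
$$\Theta g_0\geq\Theta_*g_0\geq\delta_F\Theta_*F-\delta_F(1-1/R_0)(M_s-\Theta_*F).$$
With $\sigma_1:=\eta+\delta_F(1-1/R_0)>\delta_M$, we obtain
$$\dot M_s\geq\big(\sigma_1\Theta_*+(\Theta-\Theta_*)(\eta-\delta_F)-CF\big)F-\sigma_1M_s .$$
Let $\hat\kappa$ be the function \eqref{eq:gain} with $\delta_s$ replaced by $\sigma_1$, so that $\hat\kappa(0)=\sigma_1\Theta_*$. For small $\lambda>0$ and $F_*>0$, it follows that $\dot M_s\geq\hat\kappa(\lambda)F-\sigma_1M_s$ whenever $F\leq F_*$. In this region \eqref{eq:ineq}, and hence Proposition~\ref{prop:upper}, holds with $\sigma_1$ in place of $\delta_s$. The argument of Lemma~\ref{lem:global}\,i) now gives \eqref{eq:ges} for small initial data.
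\end{proof}

\section{Numerical values}\label{sec:num}
We evaluate the formulas for the parameters used in \cite{cr}:
\begin{gather*}
\beta_E=10,\quad\gamma_s=1,\quad\nu_E=0.005,\quad\nu=0.49,\quad k=212370,\\
\delta_E=0.03,\quad\delta_M=0.1,\quad\delta_F=0.04,\quad\delta_s=0.12 .
\end{gather*}
They give $R_0=17.5$, $\bar F\simeq12264$ and $\lambda_\infty=0.035$. Table~\ref{tab} lists the minimal gain for several rates.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\lambda$ [1/day] & $0$ & $0.01$ & $0.02$ & $0.03$\\
\hline
$\kappa_*(\lambda)$ & $14.4$ & $39.5$ & $171$ & $3206$\\
\hline
\end{tabular}
\caption{Rounded values of \eqref{eq:gain}, in sterile males per fertilized female per day}\label{tab}
\end{table}

At the persistence equilibrium, an exponentially stabilizing law $u=\kappa F$ releases more than $\kappa_*(0)\bar F=4R_0U^*\simeq1.77\cdot10^5$ males per day. Theorem~\ref{th:bounded} lowers the peak to any value above $U^*\simeq2.53\cdot10^3$ with the same $\lambda$, although the constant in \eqref{eq:ges} then depends on the bound.

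The simulations in \cite{cr} use $\eta=0.1$, $\varrho=0.5$ and $\hat F\simeq1.35\,\bar F$. This tuning satisfies the hypothesis of Theorem~\ref{th:cr}\,ii). It does not satisfy that of part i), since $\kappa_1\simeq0.008$.

\section{Conclusions and discussion}\label{sec:concl}
Under Assumption~\ref{ass}, measuring the females is enough to stabilize extinction globally in the complete model. Formula \eqref{eq:gain} gives the least release per female that produces a prescribed rate $\lambda\in(0,\lambda_\infty)$. A linear feedback attains it, and any bound above $U^*$ on the release rate is compatible with the same $\lambda$.

Two questions are not settled here. The first is whether $\min\{\kappa F,U\}$ is globally stabilizing for every pair $\kappa>\kappa_*(0)$, $U>U^*$; Theorem~\ref{th:bounded} covers only large $\kappa$. The second is whether the backstepping law \eqref{eq:cr} globally stabilizes the complete model for all admissible tunings, since the condition in Theorem~\ref{th:cr}\,i) is only sufficient.

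\end{document}
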